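\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\oZ}{\overline Z}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\BR}{BR}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Learning under $\ell_p$-Bounded Manipulation:\\
Rational Followers versus Adversaries\\ in Quadratic Incentive Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a repeated quadratic incentive design game in which a follower distorts his actions to steer the leader's estimate of his private type. When a budget $C_T$ caps the expected sum of squared distortions, a rational follower is known to cost the leader as much, in order, as an adversary. We ask whether this remains true when the budget caps the $p$-th powers of the distortions, and show that it is true only for $p=2$. We determine the minimax regret up to constants for every $0\le p\le3$. If the budget counts the manipulated rounds and is at most a small fraction of the horizon $T$, the rate is $\log T+C_T/\sqrt T$, compared with $\log T+C_T$ against an adversary with bounded distortions. The rate is discontinuous at $p=1$, where a term $C_T/T^{1/4}$ disappears. An optimal leader makes the follower spend his budget on distortions that harm her little, and the rate is set by what she can verify and enforce. Finally, for $p<1$, we determine the minimax regret of a leader who knows only an upper bound on the budget.
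\end{abstract}

\section{Introduction}

In incentive design, a leader announces how she will respond to a follower, so that his own interest leads him to the action she wants \citep{basar1984,ratliff2019}. The right announcement depends on his preferences, which she must often learn by watching him. A follower who looks ahead will then act so as to be misread. This paper concerns how much of the resulting loss the leader can avoid when the follower is self-interested rather than hostile.

Regret guarantees are available for agents who respond to the current incentive \citep{vasileiou2026} and for agents who discount the future \citep{amin2013,haghtalab2022}. The closest work to ours is that of \citet{guclu2026}. They treat a fully patient follower in a quadratic Gaussian game by capping the expected sum of his squared deviations from myopic play. For a cap $C_T\le T$, they prove that the minimax regret has order $\log T+C_T$. Their lower bound holds for a rational follower, and in this range their upper bound holds for any follower. Rationality therefore does not affect the rate. \citet{feng2020} reach a similar conclusion for the UCB algorithm facing strategic arms with budgets: its worst-case regret bound is attained in equilibrium. Such results support the practice of treating manipulation as adversarial corruption \citep{lykouris2018}.

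A quadratic budget, however, measures manipulation in the same units as the leader's loss. It is just as natural to limit how often the follower deviates ($p=0$), his total absolute deviation ($p=1$), or another power $p$ of his deviations. \emph{For which of these budgets is a rational follower as harmful as an adversary?} We show that the quadratic budget is the only one. To our knowledge, the best guarantee previously available for $p\ne2$ is the adversarial one that follows from the analysis of \citet{guclu2026}. We improve it by a power of $T$ for every $p\neq2$, and give matching lower bounds for $p\le3$.

Our leader asks the follower to exhaust his budget on a prescribed pattern, and biases her estimate against him if he falls short. This has precedents in economics. Optimal tests may induce falsification \citep{perez2022}, committing to an ex post suboptimal estimate can help with manipulable data \citep{frankel2022}, and wasted resources can substitute for payments \citep{hartline2008}. Our monitoring follows the statistical reviews of \citet{radner1981} and the continuation-value accounting of \citet{sannikov2008}. Rewarding an action by a tangent to its cost is familiar from moral hazard \citep{georgiadis2024}. In coding theory, \citet{nodehi2024} also gain by modeling an adversary as rational. None of these works gives the regret rates studied here.

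Our lower bounds start from the imitation and Fano arguments of \citet{guclu2026}. Imitation alone does not give the sharp rate for $p<1$ or $p>2$, and we add deviations by which the follower first recovers part of his budget. For $p<1$, the lower bound uses moment matching and the upper bound uses trigonometric statistics. Both tools are standard for Gaussian mean-shift contamination \citep{kotekal2024,wang2026}.

\paragraph*{Paper Organization and Our Contributions:}
Sections~\ref{sec:model} and~\ref{sec:dynamic} recall the game and introduce $\ell_p$ budgets. In Section~\ref{sec:performance}, we (i) prove a lower bound for all learning policies, (ii) give a policy that matches it for $0\le p\le3$, and (iii) separate rational from adversarial followers for every $p\ne2$. Section~\ref{sec:unknown} quantifies the value of knowing the budget, and Section~\ref{sec:conclusion} lists what remains open. The theorems are proved in the appendix.

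\section{The Interaction Model}\label{sec:model}

We use the stage game and notation of \citet{guclu2026}. The leader plays $u\in\mathbb R$, the follower plays $v\in\mathbb R$, and their costs are
\[
c_L(u,v;\zeta)=(\zeta-u-v)^2+2u^2+\beta v^2,\qquad
c_F(u,v;\zeta)=(\zeta-u-v)^2+v^2 .
\]
Here $\beta>0$ is known and $d:=\beta^2+2\beta-2\ne0$. Only the follower knows his type $\zeta\in\cZ=[-\oZ,\oZ]$. In round $t$, the leader observes $Y_t=v_t+\sigma_v\varepsilon_t$, where $\sigma_v>0$ and the $\varepsilon_t$ are i.i.d.\ $\mathcal N(0,1)$. Given her current estimate $z_t$ of the type, she plays
\[
\widetilde u_t=aY_t+kz_t,\qquad a=\frac{1-\beta}{\beta},\qquad k=\frac{d}{\beta(3\beta+2)}.
\]
The follower's action is his myopic best response plus a \emph{manipulation} $m_t$:
\[
v_t=A\zeta+Bz_t+m_t,\qquad A=\frac{\beta}{\beta^2+1},\qquad B=-\frac{d}{(3\beta+2)(\beta^2+1)}.
\]
The leader can thus compute $X_t:=Y_t-Bz_t=A\zeta+m_t+\sigma_v\varepsilon_t$.

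\emph{What does the follower want?} With $e_t:=z_t-\zeta$, his expected stage cost is $Dm_t^2+q(e_t-b\zeta)^2+a^2\sigma_v^2$, where
\[
D=\frac{\beta^2+1}{\beta^2},\qquad q=\frac{d^2}{(3\beta+2)^2(\beta^2+1)},\qquad b=\frac{2(\beta^2+1)}{d}.
\]
He gains at first order from an estimation error with the sign of $b\zeta$, and pays for manipulation only at second order.

\section{Dynamic Interaction with $\ell_p$-Bounded Manipulation}\label{sec:dynamic}

The leader first announces a deterministic learning policy $\pi$, which maps $(Y_{1:t-1},z_{1:t-1})$ to $z_t\in[-\widehat Z,\widehat Z]$. The follower then chooses a policy $\mu$, which maps $(\zeta,z_{1:t},v_{1:t-1})$ and a private random seed $\omega$ to $m_t$. As in \citet{guclu2026}, he sees the estimates but not the observations $Y_t$. For a fixed $p\in[0,\infty)$, call $\mu$ \emph{feasible} if
\[
\cB(\mu):=\E\sum_{t=1}^T|m_t|^p\le C_T,\qquad\text{where }|0|^0:=0 .
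\]
His cost is $J_F(\mu)=\E\sum_tc_F(\widetilde u_t,v_t;\zeta)$. For $\eta_T>0$, the set $\BR^{\eta_T}(\zeta,\pi,C_T)$ consists of the feasible policies whose cost is within $\eta_T$ of the infimum over feasible policies. The leader's regret is
\[
R_T^L(\zeta,\pi,\mu)=\E\sum_{t=1}^T\Big(c_L(\widetilde u_t,v_t;\zeta)-\frac{2\beta\zeta^2}{3\beta+2}-3a^2\sigma_v^2\Big).
\]

For $p=2$, this is the model of \citet{guclu2026}, up to a factor $D$ in the budget and two conventions. First, our follower may randomize. Second, we take $\widehat Z=\oZ$ when $d>0$, as they do, but we fix an arbitrary $\widehat Z>\oZ$ when $d<0$. Without that margin, no estimate is worse for the extreme types than the correct one, and Theorem~\ref{thm:upper} fails (Appendix~\ref{app:ceiling}).

Throughout, $0\le C_T\le T$ and $T$ is sufficiently large. Constants, including those in $\lesssim$ and $\asymp$, depend only on $(p,\beta,\sigma_v,\oZ,\widehat Z)$. Define
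\[
\cE(\mu):=D\,\E\|m\|_2^2+q\,\E\|e\|_2^2,\qquad \cG(\mu):=2qb\zeta\,\E\sum_{t=1}^Te_t .
\]
We use the following facts from \citet[equation (10) and Lemma 1]{guclu2026}. They come from identities that hold in each round for all real $z_t$ and $m_t$, so our conventions do not affect them.

\begin{lemma}\label{lem:basic}
For all $\zeta,\pi,\mu$, we have $J_F(\mu)=\cE(\mu)-\cG(\mu)+T(qb^2\zeta^2+a^2\sigma_v^2)$ and $R_T^L(\zeta,\pi,\mu)\asymp\cE(\mu)$.
\end{lemma}

\section{Characterization of Leader Performance}\label{sec:performance}

We give the lower bound in Theorem~\ref{thm:lower} and the upper bound in Theorem~\ref{thm:upper}. Both involve
\[
\rho_p:=
\begin{cases}
C_T/\sqrt T, & p=0,\\[2pt]
T(C_T/T)^{2/p}+C_T\,T^{-(2-p)/4}, & 0<p<1,\\[2pt]
T(C_T/T)^{2/p}, & 1\le p\le2,\\[2pt]
T(C_T/T)^{2/(p-1)}+\big(C_T^{2p}\,T^{(p-2)(p-3)}\big)^{1/(p^2-p+2)}, & p>2.
\end{cases}
\]
For $p>2$, it is convenient to note that
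\begin{equation}\label{eq:variational}
\rho_p\asymp\inf_{S\ge C_T,\ S>0}\big\{C_TS^{2/p-1}+T(S/T)^{2/(p-1)}\big\}.
\end{equation}
Indeed, the first summand decreases in $S$ and the second increases. The two terms of $\rho_p$ are the value of the second summand at $S=C_T$ and the common value where the summands cross. For every $p\le3$, we have $\rho_p\lesssim1+C_T$.

\begin{theorem}\label{thm:lower}
For every $p\ge0$, $\eta_T>0$ and learning policy $\pi$,
\[
\eta_T+\sup_{\zeta\in\cZ}\ \inf_{\mu\in\BR^{\eta_T}(\zeta,\pi,C_T)}R_T^L(\zeta,\pi,\mu)\ \gtrsim\ \log T+\min\{C_T,\rho_p\}.
\]
\end{theorem}

The proof starts from the observation that an accurate leader cannot leave the follower any spare budget, because he would use it to imitate another type. She can only influence how he spends it. Spending it on manipulations of size $h$ costs her about $C_Th^{2-p}$.

For $p<2$, she wants $h$ to be small, and the horizon forces $h\ge(C_T/T)^{1/p}$. For $p<1$ there is a second obstacle. A follower who is asked for $h$ can instead play $2h$ or $0$ with equal probabilities. This preserves the mean and saves a constant fraction of the budget. It changes the variance by only $h^2$, which $T$ observations cannot reveal when $h\ll T^{-1/4}$. The saving vanishes at $p=1$, which explains the discontinuity.

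For $p>2$, she wants rare, large manipulations, each using a budget $S$. But she can punish a refusal by at most $O(T)$, so a refusal buys budget at a price of at most about $T/S$ per unit. Equation~\eqref{eq:variational} balances these two effects.

We now describe a policy $\pi^{\mathrm F}$ built on these ideas. Let $n=2^I$ be the largest power of two not exceeding $T/8$. The policy has three phases.

\begin{enumerate}[label=\Roman*.,leftmargin=2.2em]
\item \emph{Learning} ($t<2n$). Epoch $i\in\{0,\dots,I\}$ consists of the rounds $2^i\le t<2^{i+1}$. During epoch $i$, set $z_t=y_{i-1}$. Here $y_{-1}=0$, and $y_i$ is the projection onto $\cZ$ of the average of $X_t/A$ over epoch $i$. Write $y:=y_I$.

\item \emph{Testing} ($2n\le t<4n$). Group these rounds into $n$ consecutive pairs. In both rounds of a pair, set $z_t=(1-1/T)y+\oZ g/T$, where $g\in[0,1]$ is a \emph{message} telling the follower what manipulation is requested. The first message is $0$, so he can decode all later ones. For each pair, the leader records $W=X_t-X_{t+1}$, in which the type cancels. These differences determine the later messages and a final \emph{fine} $F\in[0,1]$.

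\item \emph{Settlement} ($t\ge4n$). Set $z_t=y+wF\sgn(y)$, with $\sgn(0)=1$. Here $w=-\oZ$ if $d>0$ and $w=\widehat Z-\oZ$ if $d<0$. Thus $|z_t|\le\widehat Z$ and $bw<0$.
\end{enumerate}

The testing phase, specified in Appendix~\ref{app:upper}, keeps a debt that the follower repays by spending budget. Observation noise mostly changes how long repayment takes, so a follower who complies is fined very little. The leader therefore does not have to pass that noise on to her estimate.

\begin{theorem}\label{thm:upper}
Let $p\ge0$. If $p=0$, assume $C_T\le c_0T$ for a sufficiently small constant $c_0>0$. There is a learning policy $\pi$ such that, for every $\eta_T>0$,
\[
\sup_{\zeta\in\cZ}\ \sup_{\mu\in\BR^{\eta_T}(\zeta,\pi,C_T)}R_T^L(\zeta,\pi,\mu)\ \lesssim\ \log T+\rho_p+\eta_T .
\]
\end{theorem}

Thus, for $0\le p\le3$ and $\eta_T$ at most a small multiple of $\log T+\rho_p$, \emph{the minimax regret has order $\log T+\rho_p$}, however the follower chooses among his approximate best responses. For $p>3$ our bounds do not match.

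The term $\eta_T$ in Theorem~\ref{thm:upper} is necessary when $p<2$ and $C_T>0$. The follower can waste a constant fraction of $\eta_T$ on a very rare and very large manipulation in the last round, using arbitrarily little budget.

Now compare with an adversary, who may use any feasible policy. For $p<2$ he can make the regret arbitrarily large, so we also restrict him to $|m_t|\le1$. The largest feasible value of $\E\|m\|_2^2$ is then $C_T$ for $p\le2$, and $T(C_T/T)^{2/p}$ for $p\ge2$ by Jensen's inequality. The averaging policy of \citet[proof of Theorem 3]{guclu2026} has regret $\lesssim\log T+\E\|m\|_2^2$ against any follower. With Lemma~\ref{lem:basic} and Appendix~\ref{app:log}, this shows that the adversarial minimax regret has order
\begin{equation}\label{eq:adversary}
\log T+C_T\quad(p\le2),\qquad\qquad \log T+T(C_T/T)^{2/p}\quad(p\ge2).
\end{equation}
Comparing \eqref{eq:adversary} with $\rho_p$, and taking $S=C_T$ in \eqref{eq:variational} when $p>2$, answers our question.

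\begin{corollary}
Let $C_T=T^x$ for a fixed $x\in(0,1)$, and let $\eta_T\le1$. For $p=2$, the minimax regrets against rational and adversarial followers have the same order. For every other $p\in[0,\infty)$, the former is smaller by a positive power of $T$.
\end{corollary}

\begin{table}[ht]
\centering
\begin{tabular}{lcccccccc}
\toprule
$p$ & $0$ & $1/2$ & $\uparrow1$ & $1$ & $3/2$ & $2$ & $5/2$ & $3$\\
\midrule
Rational & $\log T$ & $T^{1/8}$ & $T^{1/4}$ & $\log T$ & $T^{1/3}$ & $T^{1/2}$ & $T^{9/23}$ & $T^{1/2}$\\
Adversarial & $T^{1/2}$ & $T^{1/2}$ & $T^{1/2}$ & $T^{1/2}$ & $T^{1/2}$ & $T^{1/2}$ & $T^{3/5}$ & $T^{2/3}$\\
\bottomrule
\end{tabular}
\caption{Order of the minimax regret for $C_T=\sqrt T$. The column $\uparrow1$ gives the limiting exponent.}
\end{table}

\section{Must the Leader Know the Budget?}\label{sec:unknown}

For $p=2$, \citet{guclu2026} attain the optimal rate without knowing $C_T$. Our policy uses $C_T$, and for $p<1$ this cannot be avoided. Suppose the leader knows only that the follower's budget $C'$ is at most $C_T$.

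\begin{theorem}\label{thm:ceiling}
Let $0\le p<1$ and $\overline\rho_p:=C_TT^{-(2-p)/4}+C_T^2/T$. For all $\eta_T>0$, every learning policy satisfies
\[
\eta_T+\max_{C'\in\{0,C_T\}}\ \sup_{\zeta\in\cZ}\ \inf_{\mu\in\BR^{\eta_T}(\zeta,\pi,C')}R_T^L(\zeta,\pi,\mu)\gtrsim\log T+\overline\rho_p,
\]
and some learning policy satisfies
\[
\sup_{0\le C'\le C_T}\ \sup_{\zeta\in\cZ}\ \sup_{\mu\in\BR^{\eta_T}(\zeta,\pi,C')}R_T^L(\zeta,\pi,\mu)\lesssim\log T+\overline\rho_p+\eta_T .
\]
\end{theorem}

The term $C_T^2/T$ is the cost of an information rent. A follower with a budget can pretend to have none and use it for imitation, so he must receive an average bias of order $C_T/T$. The matching policy makes the test voluntary and imposes a small fixed fine on a follower who declines.

For example, suppose the follower may deviate in $T^{3/4}$ rounds on average. The minimax regret has order $T^{3/4}$ if he is an adversary. It has order $T^{1/2}$ if he is rational and this number is known only as an upper bound, and $T^{1/4}$ if it is known exactly.

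\section{Conclusion}\label{sec:conclusion}

Among $\ell_p$ budgets in this game, only the quadratic one makes a rational follower as harmful as an adversary. For the others, the leader can direct the follower's spending toward manipulations that are expensive for him and cheap for her. We found the resulting minimax rate for $0\le p\le3$.

Two ranges remain unresolved. For $p>3$, our bounds are $\log T+C_T$ from below and $\log T+T(C_T/T)^{2/(p-1)}$ from above. For $p=0$, the regret has order $\sqrt T$ at $C_T=c_0T$ and order $T$ at $C_T=T$, where the imitation of Lemma~\ref{lem:imitation} is always feasible; we have not located the transition. Our proofs also use that the budget holds in expectation, and an almost-sure budget may lead to different rates.

\appendix

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

In all appendices, write $C=C_T$, $\eta=\eta_T$ and $\sigma=\sigma_v$. The constant $K$ may change from line to line, while numbered constants are fixed. By Lemma~\ref{lem:basic}, the follower minimizes
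\[
J(\mu):=\cE(\mu)-\cG(\mu)=\E\sum_t(Dm_t^2+j_t),\qquad j_t:=qe_t^2-2qb\zeta e_t .
\]
The errors $e_t$ are bounded, so $|j_t|\le K|e_t|\le K$. Both $J$ and $\cB$ are affine under mixtures of policies.

Fix $\pi$. Let $R\ge\eta$ be any number such that every type has a response in $\BR^\eta$ with $\cE\le R$. It suffices to prove $R\gtrsim\log T$ and $R\gtrsim\min\{C,\rho_p\}$.

\subsection{Proving the $\Omega(\log T)$ lower bound}\label{app:log}

This is the argument of \citet{guclu2026} with the seed included; it does not use rationality. Draw the type $\widetilde Z$ uniformly from $\lceil T^{1/4}\rceil$ equally spaced points spanning $\cZ$. By Jensen's and Markov's inequalities, the grid point nearest to $T^{-1}\sum_tz_t$ differs from $\widetilde Z$ with probability at most $KR/\sqrt T$. If this bound exceeds $1/4$, we are done. Otherwise, Fano's inequality gives $I(\widetilde Z;Y_{1:T})\ge\frac3{16}\log T-\log2$.

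Given $(\widetilde Z,\omega,Y_{1:t-1})$, the law of $Y_t$ is $\mathcal N(A\widetilde Z+Bz_t+m_t,\sigma^2)$. Compare it with $\mathcal N((A+B)z_t,\sigma^2)$, which depends only on $Y_{1:t-1}$. The chain rule gives
\[
I(\widetilde Z;Y_{1:T})\le I(\widetilde Z,\omega;Y_{1:T})\le\frac1{2\sigma^2}\sum_t\E(m_t-Ae_t)^2\le KR ,
\]
so $R\gtrsim\log T$.

\subsection{Proving the $\Omega(T(C/T)^{2/p})$ lower bound for $0<p\le2$}

The construction in this subsection is used for every $p$. Let $\zeta_0=\oZ/2$ if $d>0$ and $\zeta_0=\oZ$ if $d<0$. Set
\[
g_0:=2q|b|\zeta_0,\qquad \Delta_0:=\min\Big\{\frac{\oZ}2,\frac{g_0}{8(2DA^2+3q)}\Big\},\qquad \Delta_R:=8\sqrt{\frac{R}{qT}}.
\]
If $\Delta_R>\Delta_0$, then $R\gtrsim T$ and the theorem holds, so assume $\Delta_R\le\Delta_0$.

For $\Delta\in[\Delta_R,\Delta_0]$, let $\zeta_1=\zeta_0+\sgn(b)\Delta\in\cZ$. Let $\mu^0,\mu^1$ be approximate best responses of $\zeta_0,\zeta_1$ with $\cE\le R$. Let $\widehat\mu$ be the policy by which type $\zeta_0$ reproduces the actions of type $\zeta_1$, namely $\widehat m_t=m_t^1+A(\zeta_1-\zeta_0)$. Below, $J$ is the cost of type $\zeta_0$.

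\begin{lemma}\label{lem:imitation}
We have $\cE(\widehat\mu)\le KT\Delta^2$, $\ J(\widehat\mu)\le\min\{J(\mu^0),0\}-g_0T\Delta/2$, and $\eta\le g_0T\Delta/4$.
\end{lemma}

\begin{proof}
Under the same seed and noise, $\widehat\mu$ and $\mu^1$ produce the same estimates, so $\widehat e_t=e_t^1+\zeta_1-\zeta_0$. Since $R\le qT\Delta^2/64$,
\[
\cE(\widehat\mu)\le2R+2(DA^2+q)T\Delta^2\le(2DA^2+3q)T\Delta^2\le g_0T\Delta/8 .
\]
The same chain bounds $\eta\le R$. Cauchy--Schwarz gives $|\E\sum_te_t^i|\le\sqrt{TR/q}\le T\Delta/8$ for $i=0,1$. Hence $\cG(\widehat\mu)\ge7g_0T\Delta/8$, so $J(\widehat\mu)\le-3g_0T\Delta/4$. Likewise, $J(\mu^0)\ge-g_0T\Delta/8$.
\end{proof}

Take $\Delta=\Delta_R$. The policy $\widehat\mu$ improves on $\mu^0$ by more than $\eta$, so it is infeasible. For $0<p\le2$, Jensen's inequality then gives $C<\cB(\widehat\mu)\le KT(R/T)^{p/2}$, as claimed.

\subsection{Proving the $\Omega(CT^{-(2-p)/4})$ lower bound for $0\le p<1$}\label{app:thinning}

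Let $\kappa\in(0,1)$ be a small constant; in this subsection and the next, $K$ does not depend on $\kappa$. Set $h=\kappa T^{-1/4}$, and suppose for contradiction that $R\le\kappa Ch^{2-p}$. Use Lemma~\ref{lem:imitation} with $\Delta=\Delta_0$. Since $|m|^p\le1+m^2$, there is $K_1\ge1$ with
\begin{equation}\label{eq:imitation-budget}
\cB(\widehat\mu)\le K_1T .
\end{equation}
We modify $\mu^0$ to free a constant fraction of the budget, and spend that fraction on $\widehat\mu$.

\emph{Step 1: truncation.} Let $\overline\mu$ follow $\mu^0$ until the first round in which $\sum_{s\le t}m_s^2$ would exceed $T$, and play zero from that round on. This happens with probability at most $R/(DT)$. Hence
\[
J(\overline\mu)\le J(\mu^0)+KR,\qquad \cE(\overline\mu)\le KR,\qquad\cB(\overline\mu)\le C,
\]
and $\|m\|_2^2\le T$ on every history.

\emph{Step 2: randomizing the small manipulations.} The policy $\mu'$ computes the manipulation $m_t$ that $\overline\mu$ prescribes, given the actual estimates and the prescribed past actions. If $|m_t|>h$, it plays $m_t$. Otherwise it plays $2m_t$ or $0$ according to a fresh fair coin.

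Let $P$ and $P'$ be the laws of $(\omega,Y_{1:T})$ under $\overline\mu$ and $\mu'$, where $\omega$ is the seed of $\overline\mu$ and excludes the coins. Under both laws, $z_t$ and the prescription $m_t$ are the same functions of $(\omega,Y_{1:t-1})$. Let $L_t$ be the likelihood ratio of $P'$ to $P$ up to round $t$. Under $P$, its factor in round $t$ is $1$ if $|m_t|>h$, and otherwise is
\[
e^{-m_t^2/(2\sigma^2)}\cosh(m_t\varepsilon_t/\sigma).
\]
With $s_t:=\sigma^{-2}m_t^2\one\{|m_t|\le h\}\le1$, this factor has conditional mean $1$ and conditional second moment $\cosh s_t\le1+s_t^2$. Therefore $\chi^2:=\E(L_T-1)^2$ is finite. Using $L_{t-1}^2\le2+2(L_{t-1}-1)^2$ and $\E(L_{t-1}-1)^2\le\chi^2$, we get
\[
\chi^2\le\sum_t\E[L_{t-1}^2s_t^2]\le2\sigma^{-4}h^{4-p}C+2\sigma^{-4}Th^4\chi^2 .
\]
Since $Th^4=\kappa^4$, this yields $\chi^2\le Kh^{4-p}C$ for small $\kappa$.

\emph{Step 3: budget and cost of $\mu'$.} Define
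\[
V_1=\sum_t|m_t|^p\one\{|m_t|\le h\},\qquad V_2=\sum_t|m_t|^p\one\{|m_t|>h\},\qquad V_3=\sum_t(Dm_t^2+j_t).
\]
On every history,
\[
V_1^2\le Th^pV_1,\qquad V_2^2\le Th^{2p-2}\|m\|_2^2,\qquad V_3^2\le KT(\|m\|_2^2+\|e\|_2^2).
\]
Because $R\le Ch^{2-p}\le Ch^p$, each $V_i$ satisfies $\E V_i^2\le KTh^pC$. By Cauchy--Schwarz,
\[
|\E'V_i-\E V_i|\le\sqrt{\chi^2\,\E V_i^2}\le K\sqrt{Th^4}\,C=K\kappa^2C .
\]
Also $\E V_1\le C$ and $\E V_2\le Kh^{p-2}R\le K\kappa C$. It follows that
\begin{align*}
\cB(\mu')&=2^{p-1}\E'V_1+\E'V_2\le(2^{p-1}+K\kappa)C,\\
J(\mu')&\le\E'V_3+Dh^{2-p}\E'V_1\le J(\mu^0)+K\kappa C .
\end{align*}

\emph{Step 4: contradiction.} Put $x=(1-2^{p-1})C/2$, which is positive because $p<1$. For small $\kappa$, we have $\cB(\mu')\le C-x$. Play $\widehat\mu$ with probability $x/(K_1T)$ and $\mu'$ otherwise. By \eqref{eq:imitation-budget}, this mixture is feasible. Its cost is at most
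\[
J(\mu^0)+K\kappa C-\frac{g_0\Delta_0}{2K_1}\,x .
\]
Since $\eta\le R\le\kappa C$, this contradicts $\mu^0\in\BR^\eta$ for small $\kappa$. Thus $R>\kappa^{3-p}CT^{-(2-p)/4}$.

\subsection{Proving the $\Omega(\min\{C,\rho_p\})$ lower bound for $p>2$}

Assume $R\le\kappa C$ for a small constant $\kappa$. We show that $R\gtrsim\rho_p$. Take $\Delta=\Delta_R$, so that $\E\|\widehat m\|_2^2\le K_2R$. Define
\[
M:=\Big(\frac{C}{2K_2R}\Big)^{1/(p-2)},\qquad S:=\max\{C,M^p\}.
\]
Choosing $\kappa$ small makes $M$ larger than any given constant. In particular, $M\ge\Delta$.

Convexity gives $|\widehat m_t|^p\le|m_t^1|^p+pA\Delta|\widehat m_t|^{p-1}$. Splitting at $\Delta$ and $M$ gives
\[
|\widehat m_t|^{p-1}\le\Delta^{p-1}+(\Delta^{p-3}+M^{p-3})\widehat m_t^2+|\widehat m_t|^p/M .
\]
Sum these bounds, using $R\asymp T\Delta^2$, $RM^{p-2}\asymp C$ and the crude bound $\cB(\widehat\mu)\le K(C+T\Delta^p)$. The result is
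\[
\cB(\widehat\mu)\le C+x,\qquad x:=K(T\Delta^p+C\Delta/M).
\]

Let $\mu'$ follow $\widehat\mu$ until the first round with $|\widehat m_t|>M$, and play zero from that round on. Then $\cB(\mu')\le M^{p-2}K_2R=C/2$. The switch has probability at most $\min\{1,K_2R/M^2\}\le C/S$, so $J(\mu')\le J(\widehat\mu)+KTC/S$.

Play $\mu'$ with probability $\min\{1,2x/C\}$ and $\widehat\mu$ otherwise. This mixture is feasible and costs at most $J(\widehat\mu)+KTx/S$. By Lemma~\ref{lem:imitation} and $\mu^0\in\BR^\eta$, we must have $g_0\Delta/4\le Kx/S$. Since $C\le S$, this gives
\[
1\le K\big(T\Delta^{p-1}/S+1/M\big).
\]
For small $\kappa$, we have $K/M\le1/2$, and hence $R\gtrsim T(S/T)^{2/(p-1)}$. Moreover, $CS^{2/p-1}\le CM^{2-p}=2K_2R$. By \eqref{eq:variational}, $R\gtrsim\rho_p$. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We first construct the tests and then analyze the follower's response. Let $m^{\mathrm I}$ and $m^{\mathrm{II}}$ be the manipulations in the first two phases. Let $\cB_{\mathrm I}$ and $\cB_{\mathrm{II}}$ be the expected budgets spent there. A \emph{$(C^\circ,S,H)$-test} is a rule for the testing phase that uses at most $n-1$ pairs and has the following properties, conditionally on any earlier history.
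\begin{enumerate}[label=(\alph*)]
\item Under every follower policy, $\E F\ge(C^\circ-\cB_{\mathrm{II}})/S-1/T$.
\item If the follower \emph{complies}, that is, plays exactly the requested manipulations, then $\cB_{\mathrm{II}}\le C^\circ$ and $\E[\|m^{\mathrm{II}}\|_2^2+TF]\le H$.
\end{enumerate}
The message $0$ requests no manipulation, and it is sent in all unused pairs.

While the estimate stays constant, the follower learns nothing about the noise. In particular, given the past and the seed, $W\sim\mathcal N(x,2\sigma^2)$, where $x$ is the difference of his two manipulations in that pair.

The leader can use a pair with message $0$ to toss a coin of any bias $\alpha$. She declares heads if $W$ lies in a set of period $\sigma T^{-2}$ whose $\mathcal N(0,2\sigma^2)$-measure is $\alpha$. The probability of heads has the same period in $x$ and is $(1/\sigma)$-Lipschitz. It therefore equals $\alpha$ under compliance and is always within $T^{-2}$ of $\alpha$.

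\subsection{A test for $p<1$}

\begin{lemma}\label{lem:concave}
Let $0\le p<1$ and fix a constant $\gamma\in(0,1/16]$. Let $T^{-1/4}\le h\le1$, $S=\gamma Th^p$ and $C^\circ\le S/4$. There is a $(C^\circ,S,H)$-test with $H\le KC^\circ h^{2-p}$.
\end{lemma}

\begin{proof}
\emph{A score for one pair.} For $g\in(0,1]$, write $r=x-g$ and define
\[
\phi_g(x):=g^p+pg^{p-1}\sin r-10g^{p-2}(1-\cos r),\qquad \psi_g(x):=g^p+pg^{p-1}r-g^{p-2}r^2 .
\]
We claim that $\phi_g(x)\le|x|^p$ for all $x$, with equality at $x=g$.

First, $\psi_g(x)\le|x|^p$. For $x\le0$ this holds because $\psi_g(x)\le0$. For $\lambda=x/g>0$, convexity gives $\lambda^{p-1}\ge1+(p-1)(\lambda-1)$. Multiplying by $\lambda$ gives $\lambda^p\ge1+p(\lambda-1)-(\lambda-1)^2$, as required.

Next, for $|r|\le\pi$, we have $\sin r\le r+r^2$ and $1-\cos r\ge r^2/5$, so $\phi_g(x)\le\psi_g(x)$. For $|r|>\pi$, we have $|x|>2$, and periodicity gives $\phi_g(x)\le\max\psi_g=g^p(1+p^2/4)\le2^p$. This proves the claim.

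The score
\[
s_g(W):=g^p+pg^{p-1}e^{\sigma^2}\sin(W-g)-10g^{p-2}\big(1-e^{\sigma^2}\cos(W-g)\big)
\]
has conditional mean $\phi_g(x)$ and satisfies $|s_g-g^p|\le K_3g^{p-2}$, where $K_3=21e^{\sigma^2}$. Since $|\cdot|^p$ is subadditive, its mean is at most the budget spent in the pair. Equality holds for the manipulations $(g,0)$, which the message $g$ requests.

\emph{The test.} Let $\delta:=K_3/(\gamma Th^2)$. Then $\delta\le K/\sqrt T\le Kh^2$, and $\delta<1/8$ for large $T$. Toss a coin of bias $\alpha=4C^\circ/S$. On tails, output $F=0$. On heads, start with a debt $Q_0=1/4$ and with $G_0=1$. As long as $Q_{j-1}>2\delta$ and $G_{j-1}\ge h$, send the message
\[
h_j:=h/\min\{1,G_{j-1}\}\in[h,1]
\]
and update
\[
\xi_j:=\frac{s_{h_j}(W_j)-h_j^p}{S},\qquad Q_j:=Q_{j-1}-\frac{h_j^p}S-\xi_j,\qquad G_j:=G_{j-1}+4\xi_j .
\]
At the stopping time $\tau$, output $F=Q_\tau$. Thus poor scores lead to larger requests, which can be measured more accurately.

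On every history, $|\xi_j|\le\delta\min\{1,G_{j-1}\}$ and $h_j^p/S\le\delta$. Hence $G_j>0$ and
\[
0<Q_j=\frac14-\sum_{i\le j}\frac{h_i^p}S+\frac{1-G_j}4\le\frac12-\frac j{\gamma T}.
\]
So $F\in[0,1/2]$ and $\tau<T/32$. Since $n>T/16$, the test fits in $n-1$ pairs.

\emph{Properties (a) and (b).} On heads, $F=1/4-S^{-1}\sum_{j\le\tau}s_{h_j}(W_j)$. Optional stopping gives $\E F\ge(\alpha-T^{-2})/4-\cB_{\mathrm{II}}/S$, which implies (a). Under compliance, it gives $\cB_{\mathrm{II}}=C^\circ-S\,\E F\le C^\circ$.

Now assume compliance and condition on heads. Then $G_{j\wedge\tau}$ is a martingale with relative increments at most $4\delta\le1/2$ in absolute value. The inequality $(1+r)^{-2}\le1-2r+8r^2$ for $|r|\le1/2$ gives
\[
\E G_{j\wedge\tau}^{-2}\le(1+128\delta^2)^T\le K .
\]
Since $h_j^2\le h^2(1+G_{j-1}^{-2})$, we get $\E\sum_{j\le\tau}h_j^2\le KTh^2$. By Markov's inequality, $\E F\le2\delta+P(G_\tau<h)\le Kh^2$. Multiplying by the probability $\alpha$ of heads gives $H\le K\alpha Th^2\le KC^\circ h^{2-p}$.
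\end{proof}

\subsection{A test for $p\ge1$}

\begin{lemma}\label{lem:convex}
Let $p\ge1$, $S>0$, $C^\circ\le S$ and $I'=\lceil\log_4T\rceil$. Let $N_1,\dots,N_{I'}$ be positive integers with $\sum_i(N_i+1)\le n-1$ and
\[
H_i:=(2N_i)^{1-2/p}(3S/4)^{2/p}\ge K_4\log T,\qquad K_4:=64p^2\sigma^2 .
\]
There is a $(C^\circ,S,H)$-test with $H\le K+K(C^\circ/S)\sum_i4^{-i}H_i$.
\end{lemma}

\begin{proof}
Define $h_i$ by $2N_ih_i^p=3S/4$, so that $H_i=2N_ih_i^2$. Start with the debt $Q_0=C^\circ/S$. Stage $i$ begins with a coin of bias $Q_{i-1}$. On tails, set $Q_i=0$ and stop. On heads, send the message $1$ for $N_i$ pairs, which requests $(h_i,-h_i)$ in each. With $\overline W$ the average of these $N_i$ differences, compute
\[
U:=\frac34\Big[1+p\Big(\frac{\overline W}{2h_i}-1\Big)\Big].
\]
If $U<1/2$, set $Q_i=1$ and stop. Otherwise set $Q_i=(1-U)_+$ and continue, for at most $I'$ stages. The fine $F$ is the last value of the debt.

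Condition on heads and on the past, including the seed. This fixes the manipulations in the $N_i$ pairs; let $V$ be the budget they use. Then $U=\overline U+\xi$, where $\overline U$ is constant and $\xi$ is a centered Gaussian of variance at most $p^2\sigma^2/H_i$. The inequality $1+p(r-1)\le|r|^p$ and Jensen's inequality give $\overline U\le V/S$. Also $P(|\xi|\ge1/4)\le2T^{-2}$.

Suppose $|\xi|<1/4$. If $\overline U<1/4$, then $U<1/2$ and $Q_i=1$. If $\overline U\ge1/4$, then $U>0$ and $Q_i\ge1-U$. Therefore
\[
Q_i\ge1-U\,\one\{\overline U\ge\tfrac14,\ |\xi|<\tfrac14\}-\one\{|\xi|\ge\tfrac14\}.
\]
By the symmetry of $\xi$, the conditional mean of $Q_i$ is at least $1-V/S-2T^{-2}$. Including the coin, each stage lowers the expected debt by at most $3T^{-2}$ plus $1/S$ times the expected budget spent in it. Summing over the stages proves (a).

Under compliance, $\overline U=3/4$. Given heads in stage $i$, the expected debt carried forward is
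\[
\E[(1-U)_+\one\{U\ge1/2\}]\le1-\E\min\{1,\max\{1/2,U\}\}=1/4,
\]
again by symmetry. Heads thus occurs in stage $i$ with probability at most $4^{1-i}C^\circ/S$. It follows that $\cB_{\mathrm{II}}\le C^\circ$ and $\E\|m^{\mathrm{II}}\|_2^2\le(C^\circ/S)\sum_i4^{1-i}H_i$. Finally, $\E F\le4^{-I'}+2I'T^{-2}\le K/T$.
\end{proof}

\subsection{A comparison inequality}

Fix a test, a type $\zeta$ and $\mu\in\BR^\eta(\zeta,\pi^{\mathrm F},C)$. Then $\cE(\mu)<\infty$. Write $M_1=\E\|m^{\mathrm I}\|_1$ and $M_2=\E\|m^{\mathrm I}\|_2^2$, computed under $\mu$. The constants in this subsection do not depend on the test.

Let $n_i\le16\cdot2^i$ be the number of rounds whose estimate is built from $y_i$. Let $T'\ge T/2$ be the length of the settlement phase. Define
\[
\Gamma:=2qb\zeta\sum_{i=-1}^In_i\,\E(y_i-\zeta),\qquad \theta:=2q|bw|T'|\zeta|,\qquad \mathcal W:=\{\zeta\sgn(y)<0\}.
\]
Then $c_1T|\zeta|\le\theta\le KT$, where $c_1=q|bw|$. The messages move each estimate by at most $2\oZ/T$, and $bw<0$. Hence every follower policy satisfies
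\begin{equation}\label{eq:gain}
\big|\cG-\Gamma+\theta\,\E F-2\theta\,\E[F\one_{\mathcal W}]\big|\le K .
\end{equation}

On $\mathcal W$, the fine moves the estimate in the direction that the follower likes, so we must bound this term. There, $|\zeta|\le|y-\zeta|$ and $|w|F\le|e_T|+|y-\zeta|$, which gives
\[
2\theta F\le4q|b|T'|\zeta|\big(|e_T|+|y-\zeta|\big)\le\tfrac q2T'e_T^2+KT|\zeta||y-\zeta| .
\]
Let $y^0$ be the value that $y$ would take with the same noise and no manipulation. On $\mathcal W$,
\[
|\zeta||y-\zeta|=\min\{|\zeta||y-\zeta|,(y-\zeta)^2\}\le4(y^0-\zeta)^2+4\min\{|\zeta||y-y^0|,(y-y^0)^2\}.
\]
Projection is nonexpansive, so $T\E(y^0-\zeta)^2\le K$, $T\E|y-y^0|\le KM_1$ and $T\E(y-y^0)^2\le KM_2$. Thus, under $\mu$,
\begin{equation}\label{eq:wrong-sign}
2\theta\,\E[F\one_{\mathcal W}]\le\tfrac q2\E\|e\|_2^2+K+K\min\{|\zeta|M_1,M_2\}.
\end{equation}

For $s\in[0,1]$, consider an alternative policy $\nu$ of the following form. It privately simulates the learning phase of $\mu$ with artificial noise, and plays $s$ times the simulated manipulations. It does not manipulate during settlement. Under $\mu$, the manipulations in an epoch are independent of that epoch's noise. We may therefore couple the two policies epoch by epoch to obtain
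\[
|\Gamma(\mu)-\Gamma(\nu)|\le K(1-s)|\zeta|M_1 .
\]
The noise in each epoch contributes at most $K$ to the cumulative squared error, so
\[
\cE(\nu)\le K(\log T+s^2M_2+H_\nu),\qquad H_\nu:=\E^\nu[\|m^{\mathrm{II}}\|_2^2+TF^2].
\]
If $\nu$ is feasible, then $\cE(\mu)\le\cE(\nu)+\cG(\mu)-\cG(\nu)+\eta$. Apply \eqref{eq:gain} to both policies and \eqref{eq:wrong-sign} to $\mu$, and use $\E^\nu[F\one_{\mathcal W}]\ge0$. This gives
\begin{equation}\label{eq:comparison}
\begin{aligned}
D\,\E\|m\|_2^2+\tfrac q2\E\|e\|_2^2\le{}&K(\log T+s^2M_2+H_\nu)+\eta-\theta(\E^\mu F-\E^\nu F)\\
&+K_5\big[(1-s)|\zeta|M_1+\min\{|\zeta|M_1,M_2\}\big].
\end{aligned}
\end{equation}
By Lemma~\ref{lem:basic}, the left-hand side has the order of the regret under $\mu$. In the next two subsections, $\nu$ complies with the test. Then $H_\nu\le H$ and $\theta\,\E^\nu F\le KH$.

\subsection{Proving the upper bound for $p\le2$}\label{app:small-p}

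Set
\[
M_0:=\max\{1,4K_5\oZ/D\},\qquad\gamma:=\min\{1/16,\ c_1/(2K_5M_0)\},\qquad c_0:=\gamma/8 .
\]
If $p>0$ and $C>c_0T$, then $\rho_p\gtrsim T$. In that case use $z_t\equiv0$, which gives $D\,\E\|m\|_2^2\le\eta$ and regret $\lesssim T+\eta$. So assume $C\le c_0T$, and choose a test with $C^\circ=C$ as follows.

For $p<1$, use Lemma~\ref{lem:concave}. Take $h=T^{-1/4}$ if $p=0$, and $h=\max\{T^{-1/4},(4C/(\gamma T))^{1/p}\}$ otherwise. Then $H\le K\rho_p$.

For $1\le p\le2$, use Lemma~\ref{lem:convex} with
\[
S=C+\tfrac43T(K_4\log T/T)^{p/2},\qquad N_i=\lfloor n2^{-i-1}\rfloor .
\]
Since $T2^{-i}\lesssim2N_i\le T$ and $0\le2/p-1\le1$, we have $K_4\log T\le H_i\le K2^iT(S/T)^{2/p}$. Hence $H\le KT(S/T)^{2/p}\le K(\log T+\rho_p)$.

In both cases $S\le\gamma T$. Take $s=0$, so that $\nu$ is feasible. Since $\cB_{\mathrm I}+\cB_{\mathrm{II}}\le C$ under $\mu$, property (a) gives $\E^\mu F\ge\cB_{\mathrm I}/S-1/T$. The right-hand side of \eqref{eq:comparison} is therefore at most
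\begin{equation}\label{eq:per-round}
K(\log T+H)+\eta+|\zeta|\,\E\sum_{t<2n}\Big(2K_5|m_t|-\frac{c_1T}{S}|m_t|^p\Big).
\end{equation}

\emph{Case 1: $p\le1$.} If $|m_t|\le M_0$, the summand is nonpositive, because $|m_t|\le M_0|m_t|^p$ and $c_1T/S\ge2K_5M_0$. If $|m_t|>M_0$, then $2K_5|\zeta||m_t|\le Dm_t^2/2$. The last term of \eqref{eq:per-round} is thus at most $\frac D2\E\|m\|_2^2$, which the left-hand side of \eqref{eq:comparison} absorbs.

\emph{Case 2: $1<p\le2$.} Maximizing over $m_t$ bounds each summand by $K(S/T)^{1/(p-1)}\le K(S/T)^{2/p}$.

In either case, the regret is at most $K(\log T+\rho_p+\eta)$.

\subsection{Proving the upper bound for $p>2$}

By \eqref{eq:variational}, we can choose $S\ge\max\{C,T^{(3-p)/2}\}$ with
\[
CS^{2/p-1}+T(S/T)^{2/(p-1)}\le K(1+\rho_p),
\]
because the second summand equals $1$ at $S=T^{(3-p)/2}$. Define $\ell$ by $c_1T\ell^{p-1}=3K_5S$, and set $C^\circ=(C-T\ell^p)_+$. The follower is thus allowed to keep a budget of up to $T\ell^p$.

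Use Lemma~\ref{lem:convex} with all $N_i$ equal to the least positive integer $N$ for which $H_i\ge K_4\log T$. The test fits in the testing phase, since
\[
N\le1+K(\log T)^{p/(p-2)}T^{(p-3)/(p-2)}=o(T/\log T).
\]
By minimality, $H_i\le K(S^{2/p}+\log T)$. Hence $H+T\ell^2\le K(\log T+\rho_p)$.

Let $\ell':=(\cB_{\mathrm I}/T)^{1/p}$, computed under $\mu$. Jensen's inequality gives $M_1\le T\ell'$ and $M_2\le T\ell'^2$. Take $s=\min\{1,\ell/\ell'\}$. Then $\nu$ spends at most $T\min\{\ell,\ell'\}^p+C^\circ\le C$, so it is feasible, and $s^2M_2\le T\ell^2$. Treating $\ell'\le2\ell$ and $\ell'>2\ell$ separately, we find
\[
(1-s)|\zeta|M_1+\min\{|\zeta|M_1,M_2\}\le4T\ell^2+3T|\zeta|(\ell'-\ell)_+ .
\]
If $\ell'>\ell$, then $C^\circ-\cB_{\mathrm{II}}\ge T(\ell'^p-\ell^p)\ge T\ell^{p-1}(\ell'-\ell)$. Using (a) in this case and $F\ge0$ otherwise, we obtain
\[
\theta\,\E^\mu F\ge3K_5T|\zeta|(\ell'-\ell)_+-K .
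\]
The terms in $(\ell'-\ell)_+$ cancel in \eqref{eq:comparison}. What remains is at most $K(\log T+H+T\ell^2)+\eta$. \qed

\section{Proof of Theorem \ref{thm:ceiling}}\label{app:ceiling}

\emph{Lower bound.} Theorem~\ref{thm:lower} supplies every term except $C^2/T$. Let $R\ge\eta$ be such that every type has an approximate best response with $\cE\le R$ under each of the budgets $0$ and $C$. As before, we may assume $\Delta_R\le\Delta_0$.

The proof of Lemma~\ref{lem:imitation} uses only $\cE(\mu^0),\cE(\mu^1)\le R$. Apply it with $\Delta=\Delta_0$ to the zero-budget responses, which never manipulate. With budget $C$, type $\zeta_0$ can play $\widehat\mu$ with probability $C/(K_1T)$ and $\mu^0$ otherwise, by \eqref{eq:imitation-budget}. His approximate best response $\mu$ with $\cE(\mu)\le R$ therefore satisfies
\[
\frac{g_0\Delta_0}{2K_1}\,C\le J(\mu^0)-J(\mu)+\eta\le K\sqrt{TR}.
\]
Here we used $|J|\le\cE+K\sqrt{T\cE}$ and $R\le KT$. Hence $R\gtrsim C^2/T$.

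\emph{Upper bound.} If $C>c_0T$, use $z_t\equiv0$. Otherwise, take the policy of Appendix~\ref{app:small-p} for budget $C$ and insert one pair with message $0$ before the test. Let $\lambda=4\sigma\sqrt{\log T}$. If $W\ge\lambda/2$ in this pair, run the test. If not, skip the test and set $F=C/(\gamma T)$.

Let $\mu$ be an approximate best response under a budget $C'\le C$. Since $F\ge0$ and $S\le\gamma T$, property (a) remains true with $\gamma T$ in place of $S$. The same inequality holds when the test is skipped. Hence
\[
\E^\mu F\ge\frac{C-\cB_{\mathrm{II}}}{\gamma T}-\frac1T\ge\frac{C-C'+\cB_{\mathrm I}}{\gamma T}-\frac1T .
\]
Define $\nu$ as follows, with $s=0$. With probability $\alpha=C'/(C+\lambda^p)$, it plays $(\lambda,0)$ in the new pair and then complies. Otherwise it never manipulates. Its budget is at most $C'$, and the leader misreads its choice with probability at most $1/T$. Since $(1-\alpha)C\le C-C'+\lambda^p$,
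\[
\E^\nu F\le\frac{C-C'+\lambda^p}{\gamma T}+\frac{H+1}T,\qquad H_\nu\le K\Big(\log T+H+\frac{C^2}T\Big).
\]
Substituting these bounds in \eqref{eq:comparison} gives \eqref{eq:per-round}, with $\gamma T$ in place of $S$ and an additional term $KC^2/T$. Case 1 of Appendix~\ref{app:small-p} then bounds the regret by $K(\log T+\rho_p+C^2/T+\eta)$. Since $\rho_p\le\overline\rho_p$, the theorem follows. \qed

\medskip
\emph{The margin when $d<0$.} The lower-bound argument also shows why Section~\ref{sec:dynamic} takes $\widehat Z>\oZ$ in this case. Suppose $d<0$, $\widehat Z=\oZ$ and $p<1$. Then $b<-1$, so type $\zeta_0=\oZ$ has $j_t\le0$ for every admissible estimate, and never manipulating gives $J\le0$. Mixing this policy with $\widehat\mu$ from Appendix~\ref{app:thinning} yields a feasible policy with $J\le-g_0\Delta_0C/(2K_1)$. Thus $R\gtrsim C^2/T$ even when the budget is known. For $T^{(2+p)/4}\log T\ll C\ll T$, this has larger order than $\log T+\rho_p$.

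\end{document}
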